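# A Near-Linear-Time FPTAS for Dynamic Multiobjective Shortest Paths with FIFO Costs and Non-Negative Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Dynamic Multiobjective Shortest Path problem, each of the $d$ costs of an arc depends on the amount of that cost accumulated so far. Let $d$ be fixed, and let the cost functions be continuous, piecewise linear, positive and FIFO, with non-negative intercepts in objectives $2,\dots,d$. For $n$ nodes and $m$ arcs, Maristany de las Casas et al. compute a $(1+\varepsilon)$-cover of the efficient paths in time $\tilde O(m(n/\varepsilon)^{d-1})$. We give a deterministic algorithm with running time $\tilde O(m/\varepsilon^{2d-2})$ when the first objective also has non-negative intercepts. More generally, the time is $\tilde O(m(\kappa/\varepsilon^2)^{d-1})$ when the first objective satisfies $xc'(x)\le\kappa c(x)$ for some $\kappa\ge1$. Without any such condition, a second algorithm is exact in the first objective and takes time $\tilde O(mn/\varepsilon^{2d-3})$, which lowers the power of $n$ for every $d\ge3$. Allowing $\kappa>1$ in two objectives makes approximation NP-hard. Running times count operations on real numbers. Covers are stored implicitly, and each of their paths can be listed in time near-linear in $n$ for fixed $\varepsilon$ and $\kappa$.

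**Keywords:** multiobjective shortest paths; time dependent shortest paths; approximation schemes; interpolation

## 1. Introduction

The Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem models routing tasks in which arc costs depend on the state of the vehicle. Travel time varies with the time of day, and fuel consumption varies with the fuel already burnt. The number of efficient paths can be exponential, so one asks for a small set of paths that approximates all others in every objective.

Maristany de las Casas, Borndörfer, Kraus and Sedeño-Noda [1] gave a Fully Polynomial Time Approximation Scheme (FPTAS) for this problem. Their main theorem [1, Theorem 2] assumes continuous, piecewise linear, positive cost functions with the First In First Out (FIFO) property, whose pieces have non-negative intercepts in objectives $2,\dots,d$. Their MD-FPTAS is exact in the first objective, and its fastest variant takes time

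$$O\Big((m+n\log n)\big(\tfrac n\varepsilon\log(nC)\big)^{d-1}\Big),\tag{1}$$

where $C$ bounds the ratio between arc costs. The factor $n^{d-1}$ arises because a rounding error is charged to every arc of a path in each of $d-1$ objectives.

We improve this theorem in two ways, for every fixed $d$.

- If the first objective has non-negative intercepts as well, the factor $n^{d-1}$ can be removed. It even suffices that the first objective has bounded *elasticity* $\kappa$, a weaker condition that allows negative intercepts. The accuracy $\eta$ in this objective enters the running time only through $\log(1/\eta)$ (Theorem 1).
- Under the unchanged hypotheses of [1], and still exactly in the first objective, the factor $n^{d-1}$ can be replaced by $n$ (Theorem 2).

We also show that, unless P = NP, the intercept condition cannot be relaxed to bounded elasticity in two objectives at once (Theorem 3).

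Table 1 compares the bounds. Our exponents of $1/\varepsilon$ are larger than in (1). Thus Theorem 1 is faster than (1) once $\varepsilon n/\kappa$ exceeds a polylogarithmic factor, and Theorem 2 is faster for $d\ge3$ once $\varepsilon n$ does.

**Table 1.** One-to-all approximation schemes with ratio $1+\varepsilon$ in objectives $2,\dots,d$. The notation $\tilde O$ hides powers of the logarithms of $m$, $1/\varepsilon$, $1/\eta$ and the cost range.

| Algorithm | Instances | Ratio in objective 1 | Time |
|---|---|---|---|
| Tsaggouris and Zaroliagis [5] | static | $1$ | $\tilde O(mn(n/\varepsilon)^{d-1})$ |
| Ashvinkumar [2] | static, one budget vector | $1+\varepsilon$ | $\tilde O(m/\varepsilon^{4d+1})$ |
| MD-FPTAS [1] | dynamic, as above | $1$ | $\tilde O(m(n/\varepsilon)^{d-1})$ |
| Theorem 1 | as in [1], elasticity $\le\kappa$ in objective 1 | $1+\eta$ | $\tilde O(m(\kappa/\varepsilon^2)^{d-1})$ |
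| Theorem 2 | as in [1] | $1$ | $\tilde O(mn/\varepsilon^{2d-3})$ |

### 1.1. Literature Review

Hansen [3] exhibited instances with exponentially many efficient paths. Papadimitriou and Yannakakis [4] showed that covers of polynomial size exist for fixed $d$. Tsaggouris and Zaroliagis [5] compute one by keeping a single path in each cell of a geometric grid. Breugem et al. [6] and the authors of [1] combined this grid with label setting. To our knowledge, (1) is the best earlier bound for dynamic costs.

For two static objectives, the closely related Restricted Shortest Path problem has classical approximation schemes by Hassin [7] and by Lorenz and Raz [8]. Allowing an error in both objectives, Bernstein [9] obtained almost linear time on undirected graphs, and Ashvinkumar, Bernstein and Karczmarz [10] improved on $\tilde O(mn)$ for directed graphs.

The closest work is by Ashvinkumar [2], who recently obtained deterministic near-linear time for any fixed number of static objectives. He lets Poisson clocks consume the budgets, computes an optimal failure probability with one run of Dijkstra's algorithm per clock state, and retrieves paths by conditional expectations with an exponential potential. Our Algorithm 1 shares this plan. His analysis uses the additivity of costs, which dynamic instances lack.

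The new parts here concern nonlinear costs. We work in coordinates in which propagation along an arc is non-expansive, and we randomize each budget between just two grid points. We also carry one nonlinear objective as the table value, although its propagation does not commute with expectation. On static instances, this lowers the exponent of $1/\varepsilon$ in [2] from $4d+1$ to $2d-2$ and treats all budget vectors at once. The price is a higher power of the logarithm of the cost range, taken over all objectives.

Interpolating a value function while marching through budgets is familiar from optimal control; see Kumar and Vladimirsky [11]. Our retrieval procedure uses a pessimistic estimator in the sense of Raghavan [12], and Lemma 2 is an exponential moment bound of the type used by Freedman [13].

### 1.2. Outline

Section 2 fixes the problem and the assumptions. Section 3 introduces interpolated labels and proves their two main properties: they lose little against any path, and they can be turned into paths. Section 4 gives the near-linear FPTAS. Section 5 treats an arbitrary FIFO first objective, and Section 6 proves the hardness result.

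## 2. Dynamic Multiobjective Shortest Path Problems

**Definition 1** (Instance and cover). *A Dyn-MOSP instance consists of a digraph $G=(V,A)$, a source $s$, initial costs $\tau_0\in\mathbb R_{\ge0}^d$, and functions $c_{a,j}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for $a\in A$ and $1\le j\le d$. Put $\hat c_{a,j}(x)=x+c_{a,j}(x)$. The empty path at $s$ has costs $\tau_0$, and the extension of a path $p$ by an arc $a$ has costs*

$$c_j(p\circ a)=\hat c_{a,j}(c_j(p)).$$

*A set of paths is an $(\omega_1,\dots,\omega_d)$-cover if, for every node $v$ and every $(s,v)$-path $p$, it contains an $(s,v)$-path $P$ with $c_j(P)\le\omega_jc_j(p)$ for all $j$.*

Throughout, $d\ge2$ is fixed, $n=|V|\ge2$, $m=|A|\ge2$, and all nodes are reachable from $s$. Parallel arcs are allowed. All input functions are continuous, piecewise linear and positive. They are also *FIFO*, meaning that every $\hat c_{a,j}$ is non-decreasing.

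Paths may repeat nodes. Removing a cycle increases no cost, so it is enough to cover simple paths.

**Definition 2** (Elasticity). *Let $\kappa\ge1$. Objective $j$ has elasticity at most $\kappa$ if*

$$x\,c_{a,j}'(x)\le\kappa\,c_{a,j}(x)$$

*for every arc $a$ and every $x>0$ that is not a breakpoint.*

On a piece $c(x)=\mu x+\nu$, the condition for $\kappa=1$ reads $\nu\ge0$. Hence **elasticity at most 1 is exactly the intercept condition of [1]**.

**Example 1.** A travel time equals 10 until time 60, rises linearly to 30 at time 80, and then stays constant. Its middle piece $x-50$ has a negative intercept. Its elasticity is at most 6.

**The cost range.** Let $x_j^{\min}>0$ be the least $j$th cost of a one-arc path from $s$. We are given a number $U\ge2$ such that $c_j(p)\le Ux_j^{\min}$ for all $j$ and all simple paths $p$ from $s$. We put $L=1+\ln U$. If the arc costs within each objective differ by a factor of at most $C$, then $U=nC$ is valid.

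**Normalization.** The empty path covers all paths ending at $s$, so we delete the arcs entering $s$. We then measure objective $j$ in units of $x_j^{\min}$, which preserves FIFO and elasticity. Finally, we set $\tau_0=(1,\dots,1)$ and, for each arc $a$ leaving $s$, replace $\hat c_{a,j}$ by $x\mapsto zx$. Here $z\ge1$ is the rescaled $j$th cost of the path $(a)$.

The new cost function $(z-1)x$ is non-negative and has elasticity at most 1. The costs of non-empty paths have only been rescaled. From now on, all path costs are therefore at least 1, and those of simple paths are at most $U$. The proofs use only non-negativity of the cost functions.

**Remark 1** (Model and output). As in [1], evaluating a cost function and operating on real numbers take constant time. The operations include logarithms and powers. Covers are represented by labels, since writing out even one path per node can take quadratic time. Each output label determines one path and carries an explicit upper bound on its cost vector. These upper bounds themselves satisfy the covering inequalities. We state the time for listing a path separately.

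## 3. Interpolated Labels

Both algorithms use a *value objective*, denoted by $*$, of elasticity at most $\kappa$. They also use a set $J$ of other objectives, the *budget objectives*, of elasticity at most 1. Given $\varepsilon,\eta\in(0,1]$, we set

$$\gamma=\tfrac14\eta U^{-\kappa},\qquad \lambda=\lceil\ln(d/\gamma)\rceil,\qquad K=\lceil6L/\varepsilon\rceil,$$

$$\Delta=16\lambda K,\qquad N=K\Delta,\qquad \alpha=\frac1{8K},\qquad r=e^{L/N}.$$

These choices give

$$4\alpha^2N=\lambda,\qquad \alpha\Delta=2\lambda,\qquad e^{-\lambda}\le\gamma/d,\qquad r^\Delta\le e^{\varepsilon/6},\qquad \alpha\le\tfrac14,\tag{2}$$

and

$$N=O\big(L^2(\kappa L+\log(1/\eta))/\varepsilon^2\big).\tag{3}$$

### 3.1. Coordinates

For a path $p$ from $s$, put

$$y_j(p)=\log_r c_j(p)\quad(j\in J),\qquad \rho(p)=c_*(p)^{-\kappa}\in(0,1].$$

Good paths have small $y_j$ and large $\rho$. An arc $a$ acts on these coordinates through the maps

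$$f_{a,j}(y)=\log_r\hat c_{a,j}(r^y)\quad(y\ge0),\qquad g_a(R)=\hat c_{a,*}(R^{-1/\kappa})^{-\kappa}\quad(0<R\le1).$$

We set $g_a(0)=0$.

**Lemma 1.** *The maps $f_{a,j}$ and $g_a$ are non-decreasing and 1-Lipschitz. They satisfy $f_{a,j}(y)\ge y$ and $0\le g_a(R)\le R$. If $\kappa=1$, then also $g_a(tR)\ge t\,g_a(R)$ for $t\in[0,1]$.*

**Proof.** Write $F(x)=x+c(x)$ for the propagation function concerned. Monotonicity follows from FIFO, and the two bounds follow from $F(x)\ge x$. In particular, $g_a$ is continuous at 0.

If $c$ has elasticity at most $k\ge1$, then away from breakpoints Bernoulli's inequality gives

$$F'(x)\le1+k\,\frac{c(x)}x\le\Big(\frac{F(x)}x\Big)^k.$$

With $k=1$ and $x=r^y$, we get $f_{a,j}'(y)=xF'(x)/F(x)\le1$. With $k=\kappa$ and $x=R^{-1/\kappa}$, we get

$$g_a'(R)=F'(x)\big(x/F(x)\big)^{\kappa+1}\le1.$$

If $\kappa=1$, then $F(x)/x$ is non-increasing in $x$. Hence $g_a(R)/R=x/F(x)$ is non-increasing in $R=1/x$, which proves the last claim. □

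### 3.2. Stencils

A *budget* is a vector in $B=\{0,\dots,N\}^J$. If $J$ is empty, there is a single budget. An arc $a$ is *usable* for $b\in B$ if $f_{a,j}(0)\le b_j$ for all $j\in J$.

For a usable arc, we define a random budget $\xi=\xi(a,b)$ at its tail, with independent components. Fix $j$, write $f=f_{a,j}$, and let $i$ be the largest integer in $\{0,\dots,b_j\}$ with $f(i)\le b_j$.

- If $f(i)=b_j$, then $\xi_j=i$.
- Otherwise $i\le f(i)<b_j$, so $i+1\le b_j<f(i+1)$. Then $\xi_j=i+1$ with probability $\frac{b_j-f(i)}{f(i+1)-f(i)}$, and $\xi_j=i$ with the remaining probability.

The support $\Xi(a,b)$ of $\xi$ is the *stencil*. It has at most $2^{|J|}$ points. Put $Z_j=f_{a,j}(\xi_j)-b_j$. By construction and Lemma 1,

$$\xi\le b,\qquad \mathbb E Z_j=0,\qquad |Z_j|\le1.\tag{4}$$

One scan through $f_{a,j}(0),\dots,f_{a,j}(N)$ finds the distribution of $\xi_j$ for all $b_j$. All these distributions are therefore obtained in time $O(|J|mN)$. The algorithms make no random choices: every expectation is a sum of constantly many terms.

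The next lemma charges the variance of the rounding to the budget consumed. This is why the number of arcs of a path will not matter.

**Lemma 2.** *If $a$ is usable for $b$, then for each $j\in J$ and either sign,*

$$\mathbb E\exp(\pm\alpha Z_j+4\alpha^2\xi_j)\le\exp(4\alpha^2b_j).$$

**Proof.** Let $I$ be the indicator of $\xi_j<b_j$, and let $\pi=\mathbb EI$. We first show $\mathbb EZ_j^2\le\pi$. In the first case of the construction, $Z_j=0$. In the second, $Z_j$ has mean zero and takes two values at distance at most 1. Its variance is thus at most $\Pr[\xi_j=i]$, which is at most $\pi$ because $i<b_j$.

Put $Y=\pm\alpha Z_j-4\alpha^2I$. Since $\alpha\le1/4$, we have $|Y|\le1/2$ and

$$Y^2\le2\alpha^2Z_j^2+32\alpha^4I\le2\alpha^2(Z_j^2+I).$$

Using $e^Y\le1+Y+Y^2$, we obtain $\mathbb Ee^Y\le1-4\alpha^2\pi+4\alpha^2\pi=1$. The claim follows from $\xi_j-b_j\le-I$. □

### 3.3. Propagation

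Let $R:B\to[0,1]$ be a table of values at the tail of an arc $a$. The *candidate* that it offers to the head of $a$ for budget $b$ is

$$\operatorname{cand}_a(R,b)=\min\Big\{R(b),\ g_a\big(\mathbb E\,R(\xi(a,b))\big)\Big\}\tag{5}$$

if $a$ is usable for $b$, and 0 otherwise. The first term of the minimum will make label setting possible.

We compare tables with a path $p$ by means of the error term

$$X_p(b)=\sum_{j\in J}\exp\big(\alpha(y_j(p)-b_j)+4\alpha^2b_j\big).$$

**Lemma 3.** *Let $p'=p\circ a$ be a path from $s$, and let $z\in[0,1]$ and $\theta\ge0$. Suppose that $R(b)\ge z-\theta-X_p(b)$ for all $b\in B$. Then, for all $b\in B$,*

$$\operatorname{cand}_a(R,b)\ge g_a(z)-\theta-X_{p'}(b).$$

**Proof.** If $a$ is not usable for $b$, then $y_j(p')\ge f_{a,j}(0)>b_j$ for some $j$. Thus $X_{p'}(b)\ge1$, and the right-hand side is at most 0.

Now let $a$ be usable. The first term in (5) satisfies the bound because $g_a(z)\le z$ and $X_{p'}\ge X_p$. For the second term, we claim that every $\xi\in\Xi(a,b)$ satisfies

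$$R(\xi)\ge z-\theta-\sum_{j\in J}\exp\big(\alpha(y_j(p')-f_{a,j}(\xi_j))+4\alpha^2\xi_j\big).\tag{6}$$

*Case 1: $\xi_j\ge y_j(p)$ for all $j$.* Lemma 1 gives $f_{a,j}(\xi_j)-y_j(p')\le\xi_j-y_j(p)$. The sum in (6) is then at least $X_p(\xi)$, and the hypothesis applies.

*Case 2: $\xi_j<y_j(p)$ for some $j$.* Then $f_{a,j}(\xi_j)\le y_j(p')$, so the sum is at least 1. The right-hand side of (6) is at most 0.

Substitute $f_{a,j}(\xi_j)=b_j+Z_j$ in (6) and take expectations. Lemma 2 yields $\mathbb ER(\xi)\ge z-\theta-X_{p'}(b)$. Since $g_a$ is non-decreasing and 1-Lipschitz, it follows that $g_a(\mathbb ER(\xi))\ge g_a(z)-\theta-X_{p'}(b)$. □

Call a budget *coarse* if all its components are multiples of $\Delta$. There are $(K+1)^{|J|}$ coarse budgets.

**Lemma 4.** *For every simple path $p$ from $s$, there is a coarse budget $b$ with $X_p(b)\le\gamma$ and $r^{b_j+\Delta}\le(1+\varepsilon)c_j(p)$ for all $j\in J$.*

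**Proof.** Let $b_j$ be the least multiple of $\Delta$ that is at least $y_j(p)+\Delta$. By (2), $r^{b_j}\le Ue^{\varepsilon/3}\le e^L=r^N$, so $b\in B$. Each term of $X_p(b)$ is at most $e^{-2\lambda+\lambda}\le\gamma/d$. Finally, $r^{b_j+\Delta}\le e^{\varepsilon/2}c_j(p)\le(1+\varepsilon)c_j(p)$. □

### 3.4. Labels and Paths

**Definition 3** (Label). *A label $\ell$ has a node, a budget $b$ and a value $R(\ell)\in[0,1]$. It is of one of three kinds.*

- *A null label has value 0.*
- *A source label has node $s$ and value 1.*
- *A proper label at a node $v\ne s$ stores an arc $a=(u,v)$ that is usable for $b$. For each $\xi\in\Xi(a,b)\cup\{b\}$, it points to an older label $\ell_\xi$ with node $u$ and budget $\xi$. Its value is positive and equals (5), evaluated on the values $R(\ell_\xi)$.*

The value of a proper label need not be that of any path. Since $g_a$ is nonlinear, it need not be the expected value of the random path defined by the stencils either. Nevertheless, a path of almost the same quality can be found by following pointers. The choices are guided by the potential

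$$\Psi(D,S,b)=D-e^{-2\lambda}\sum_{j\in J}\exp(\alpha S_j+4\alpha^2b_j).$$

Here $D$ is the slack that remains in the value objective, and $S_j$ is the accumulated rounding error in objective $j$.

**Procedure retrieve$(\ell)$**, for a label with $R(\ell)>\gamma$.

1. Set $D\leftarrow\gamma$ and $S\leftarrow0\in\mathbb R^J$. Let $P$ be empty.
2. While $\ell$ is proper, with arc $a$ and budget $b$:
   - Put $\bar R=\mathbb E\,R(\ell_{\xi(a,b)})$.
   - For each $\xi\in\Xi(a,b)$, put $D^\xi=D+R(\ell_\xi)-\bar R$ and $S_j^\xi=S_j+f_{a,j}(\xi_j)-b_j$.
   - Choose the lexicographically first $\xi$ that maximizes $\Psi(D^\xi,S^\xi,\xi)$.
   - Prepend $a$ to $P$, and set $(\ell,D,S)\leftarrow(\ell_\xi,D^\xi,S^\xi)$.
3. Return $P$.

**Lemma 5.** *Let $\ell$ have node $v$, budget $b$ and value $R>\gamma$. Then retrieve$(\ell)$ visits no null label and returns an $(s,v)$-path $P$ with*

$$c_*(P)\le(R-\gamma)^{-1/\kappa},\qquad c_j(P)\le r^{b_j+\Delta}\quad(j\in J).\tag{7}$$

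**Proof.** Let $\ell_0=\ell,\ell_1,\dots$ be the labels visited. Write $R_i$ and $b^i$ for the value and budget of $\ell_i$, and $D_i,S^i,\Psi_i$ for the state and potential on reaching it. Let $a_i$ and $\bar R_i$ be the arc and the mean used in the step from $\ell_{i-1}$ to $\ell_i$. Put $\sigma_i=R_i-D_i$.

*The potential stays positive.* By (2) and $|J|<d$, we have $\Psi_0\ge\gamma-|J|e^{-\lambda}>0$. In each step $\mathbb ED^\xi=D$, so Lemma 2 gives $\mathbb E\Psi(D^\xi,S^\xi,\xi)\ge\Psi(D,S,b)$. Hence $\Psi_i>0$, and thus $D_i>0$, for all $i$.

*The numbers $\sigma_i$ stay positive.* We have $\sigma_0=R-\gamma>0$ and

$$\sigma_i=\bar R_i-D_{i-1}\ \ge\ g_{a_i}(\bar R_i)-D_{i-1}\ \ge\ R_{i-1}-D_{i-1}=\sigma_{i-1}.\tag{8}$$

It follows that $0<D_i<R_i\le1$, so no visited label is null. Pointers lead to older labels, and the procedure therefore ends at a source label $\ell_h$. Moreover, $\Psi_i>0$ and $D_i<1$ imply $\exp(\alpha S^i_j)<e^{2\lambda}$. By (2), this means

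$$S^i_j<\Delta\qquad\text{for all }i\text{ and }j.\tag{9}$$

*The true costs.* Let $P_i=(a_h,\dots,a_{i+1})$, a path from $s$ to the node of $\ell_i$. We prove by descending induction that

$$\rho(P_i)\ge\sigma_i,\qquad y_j(P_i)\le b^i_j+\Delta-S^i_j.\tag{10}$$

The path $P_h$ is empty, so $\rho(P_h)=1$ and $y_j(P_h)=0$. Thus (10) holds for $i=h$ by (9).

Assume (10) for some $i\ge1$. Lemma 1, $D_{i-1}>0$ and (8) give

$$\rho(P_{i-1})\ge g_{a_i}(\bar R_i-D_{i-1})\ge g_{a_i}(\bar R_i)-D_{i-1}\ge\sigma_{i-1}.$$

Since $\Delta-S^i_j>0$, Lemma 1 also gives

$$y_j(P_{i-1})\le f_{a_i,j}(b^i_j)+\Delta-S^i_j=b^{i-1}_j+\Delta-S^{i-1}_j.$$

This completes the induction. For $i=0$, (10) is equivalent to (7). □

The right-hand sides of (7) are the upper bounds mentioned in Remark 1.

## 4. A Near-Linear FPTAS for Dyn-MOSP Problems

In this section, $*=1$ and $J=\{2,\dots,d\}$.

### 4.1. Description of the Algorithm

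The algorithm makes one label permanent for each node $v$ and budget $b$. We write $R_v(b)$ for its value.

**Algorithm 1.**

1. Normalize the instance and compute the distributions of Section 3.2.
2. For each $b\in B$, in lexicographically increasing order:
   - Give $s$ a source label and every other node a null label, all tentative and with budget $b$. Set $Q\leftarrow V$.
   - While $Q\neq\emptyset$:
     - Remove from $Q$ a node $u$ of largest tentative value, and make its label permanent.
     - For each arc $a=(u,v)$ with $v\in Q$, compute $\operatorname{cand}_a(R_u,b)$. If it exceeds the tentative value of $v$, replace the label of $v$ by the corresponding proper label.
3. Output all permanent labels with a coarse budget and a value greater than $\gamma$.

By (4), a candidate reads only entries $R_u(\xi)$ with $\xi\le b$. These are already permanent, so the algorithm is well defined and its labels conform to Definition 3.

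### 4.2. Correctness

**Lemma 6.** *For every $(s,v)$-path $p$ and every $b\in B$, we have $R_v(b)\ge\rho(p)-X_p(b)$.*

**Proof.** We first show that

$$R_v(b)\ge\operatorname{cand}_a(R_u,b)\qquad\text{for every arc }a=(u,v).\tag{11}$$

By (5), the candidate is at most $R_u(b)$. For fixed $b$, nodes therefore leave $Q$ in order of non-increasing value. If $v$ leaves no later than $u$, then $R_v(b)\ge R_u(b)$, which implies (11). Otherwise the candidate is offered to $v$, and (11) holds as well.

The lemma is true for the empty path, since $R_s(b)=1$. It passes from $p$ to $p\circ a$ by (11) and Lemma 3, applied with $z=\rho(p)$ and $\theta=0$. □

### 4.3. Main Theorem and Complexity

**Theorem 1** (Near-linear FPTAS). *Let $d\ge2$ be fixed. Consider a Dyn-MOSP instance with continuous, piecewise linear, positive FIFO cost functions. Suppose that objective 1 has elasticity at most a given $\kappa\ge1$, and that objectives $2,\dots,d$ have non-negative intercepts. For $\varepsilon,\eta\in(0,1]$, Algorithm 1 deterministically computes labels representing a $(1+\eta,1+\varepsilon,\dots,1+\varepsilon)$-cover in time*

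$$O\big((m+n\log n)\,N^{d-1}\big),\qquad N=O\Big(\frac{L^2(\kappa L+\log(1/\eta))}{\varepsilon^2}\Big).$$

*The cover has $O((L/\varepsilon)^{d-1})$ paths per node, and each path can be listed in time $O(nN)$.*

**Proof.** Let $p$ be a simple $(s,v)$-path, and choose $b$ by Lemma 4. Since $\rho(p)\ge U^{-\kappa}$, we have $\gamma\le\eta\rho(p)/4$. Lemma 6 yields

$$R_v(b)-\gamma\ge\rho(p)-2\gamma\ge\Big(1-\frac\eta2\Big)\rho(p)\ge\frac{\rho(p)}{1+\eta}>0.$$

The label at $(v,b)$ is therefore output. By Lemmas 4 and 5, its path $P$ satisfies

$$c_1(P)\le(1+\eta)^{1/\kappa}c_1(p)\le(1+\eta)c_1(p),\qquad c_j(P)\le(1+\varepsilon)c_j(p)\quad(j\ge2).$$

At most $(K+1)^{d-1}$ labels are output per node.

Step 1 takes time $O(mN)$. A candidate is evaluated in constant time. With a Fibonacci heap [14], each of the $(N+1)^{d-1}$ rounds thus takes time $O(m+n\log n)$. The bound on $N$ is (3).

During retrieval, no component of the budget increases, so at most $(d-1)N+1$ budgets occur. There are $n$ permanent labels per budget, and none is visited twice. Each step takes constant time. □

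Two special cases are worth recording.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) If all $d$ objectives have non-negative intercepts, and the arc costs within each objective differ by a factor of at most $C$, then a $(1+\varepsilon,\dots,1+\varepsilon)$-cover can be computed in time*

$$O\Big((m+n\log n)\big(\varepsilon^{-2}\log^2(nC)\log(nC/\varepsilon)\big)^{d-1}\Big).$$

*(b) Suppose that, before normalization, all paths have integral first cost, and that this cost is at most $W$ on simple paths. Then a $(1,1+\varepsilon,\dots,1+\varepsilon)$-cover can be computed within the bound of Theorem 1, with $N=O(L^2(\kappa L+\log W)/\varepsilon^2)$.*

**Proof.** For (a), take $\kappa=1$, $\eta=\varepsilon$ and $U=nC$. For (b), take $\eta=1/(W+1)$. Then $c_1(P)<c_1(p)+1$ in the original units, so $c_1(P)\le c_1(p)$. □

## 5. An FPTAS with an Arbitrary FIFO First Objective

We now return to the hypotheses of [1], which place no bound on the elasticity of objective 1. We call this objective *time*. As in [1], it is never rounded and determines the order of processing.

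We apply Section 3 with

$$*=2,\qquad J=\{3,\dots,d\},\qquad\kappa=1,\qquad\eta=\varepsilon/2,$$

and put $q=1+\eta/(4n)$. In this section, $U$ needs to bound only objectives $2,\dots,d$.

### 5.1. Description of the Algorithm

Every non-null label $\ell$ now also has a time $t(\ell)$. Each node $v$ keeps a table $T_v$ of its current labels, indexed by $B$. Each arc $a$ keeps a table $T_a$ of the labels that have arrived along it from its tail. We write $R_v$ and $R_a$ for the corresponding tables of values. Initially, all entries are null.

To *publish* a label $\ell$ with node $u$ and budget $b$, we set $T_u[b]\leftarrow\ell$. For every arc $a$ leaving $u$, we then create an event $(a,\ell)$ with key $\hat c_{a,1}(t(\ell))$.

**Algorithm 2.**

1. Normalize the instance and compute the distributions of Section 3.2. For every $b\in B$, publish a source label with budget $b$ and time 1.
2. While events remain:
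   - Remove an event $(a,\ell)$ of least key $t$, preferring the oldest in case of a tie. Let $v$ be the head of $a$, and let $b'$ be the budget of $\ell$.
   - Set $T_a[b']\leftarrow\ell$.
   - For each $b$ with $b=b'$ or $b'\in\Xi(a,b)$, test whether
   $$\operatorname{cand}_a(R_a,b)\ge q\max\{R_v(b),\gamma/n\}.$$
   If so, publish the corresponding proper label at $(v,b)$, with time $t$ and pointers to the labels currently in $T_a$.
3. Output all published labels with a coarse budget and a value greater than $\gamma$.

### 5.2. Correctness

The values published at a pair $(v,b)$ lie in $[\gamma/n,1]$ and grow by a factor of at least $q$ each time. Their number is thus at most

$$M=O\Big(\frac n\varepsilon\big(L+\log(n/\varepsilon)\big)\Big).\tag{12}$$

In particular, the algorithm terminates.

A new event has a key at least as large as the current one, so keys are processed in non-decreasing order. By FIFO and the tie rule, the events of any one arc are processed in the order of their creation. Consequently, no table value ever decreases.

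Before and after each iteration of Step 2, we have

$$R_v(b)\ge\operatorname{cand}_a(R_a,b)/q-\gamma/n\qquad\text{for all }a=(u,v)\text{ and }b\in B.\tag{13}$$

Indeed, all candidates are initially 0. Every candidate that can change in an iteration is tested, and either outcome of the test leaves (13) true.

**Lemma 7.** *Let $p$ be an $(s,v)$-path with $h$ arcs, and let $b\in B$. The largest value of a label published at $(v,b)$ with time at most $c_1(p)$, taken to be 0 if there is none, is at least*

$$q^{-h}\rho(p)-h\gamma/n-X_p(b).$$

**Proof.** For $h=0$, the source labels suffice. Assume the claim for $p$, and let $p'=p\circ a$ end at $w$. Consider the moment at which exactly the events with key at most $c_1(p')$ have been processed.

By FIFO, every label at $v$ with time at most $c_1(p)$ has by then arrived along $a$. Hence $R_a$ satisfies the hypothesis of Lemma 3 with $z=q^{-h}\rho(p)$ and $\theta=h\gamma/n$. The last part of Lemma 1 gives $g_a(z)\ge q^{-h}\rho(p')$. Lemma 3 and (13) now yield

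$$R_w(b)\ge q^{-h-1}\rho(p')-(h+1)\gamma/n-X_{p'}(b).$$

At this moment, $T_w[b]$ is null or has time at most $c_1(p')$. □

### 5.3. Guarantee and Complexity

**Theorem 2.** *Let $d\ge2$ be fixed. Consider a Dyn-MOSP instance with continuous, piecewise linear, positive FIFO cost functions and non-negative intercepts in objectives $2,\dots,d$. For $\varepsilon\in(0,1]$, Algorithm 2 deterministically computes labels representing a $(1,1+\varepsilon,\dots,1+\varepsilon)$-cover in time*

$$O\Big(\frac{mn\log m}{\varepsilon}\big(L+\log(n/\varepsilon)\big)\,N^{d-2}\Big),\qquad N=O\Big(\frac{L^2(L+\log(1/\varepsilon))}{\varepsilon^2}\Big).$$

*Each path of the cover can be listed in time $O(nN)$.*

**Proof.** Let $p$ be a simple $(s,v)$-path, and choose $b$ by Lemma 4. We have $q^{-n}\ge1-\eta/4$ and $\gamma\le\eta\rho(p)/4$. By Lemma 7, some label $\ell$ at $(v,b)$ has $t(\ell)\le c_1(p)$ and

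$$R(\ell)-\gamma\ge q^{-n}\rho(p)-3\gamma\ge(1-\eta)\rho(p)\ge\frac{\rho(p)}{1+\varepsilon}>0.$$

This label is output. By Lemmas 4 and 5, its path $P$ satisfies $c_j(P)\le(1+\varepsilon)c_j(p)$ for $j\ge2$.

For the first objective, use the notation from the proof of Lemma 5. The label $\ell_i$ had arrived along $a_i$ when $\ell_{i-1}$ was published, so $\hat c_{a_i,1}(t(\ell_i))\le t(\ell_{i-1})$. Starting from the source label, FIFO gives $c_1(P_i)\le t(\ell_i)$ for all $i$. Thus $c_1(P)\le t(\ell)\le c_1(p)$.

By (12), there are at most $m(N+1)^{d-2}M$ events. By (4), $b'\in\Xi(a,b)$ implies $|b_j-f_{a,j}(b'_j)|\le1$ for all $j\in J$. An event therefore causes only constantly many tests, and their budgets are found in constant time.

We store the events of each arc in a queue and keep the first event of each queue in a heap. Creating and processing an event then takes time $O(\log m)$. Initialization is within the stated bound.

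During retrieval, at most $(d-2)N+1$ budgets occur. While the budget stays the same, the values of the visited labels do not decrease, by the first term of (5), and the labels become older. At a fixed node and budget, however, older labels have strictly smaller values. So no node is repeated within one budget, and retrieval takes $O(nN)$ steps. □

For $d=2$ there are no budget objectives, and Theorem 2 gives no gain over [1].

## 6. Two Objectives of Elasticity Greater than One

Theorem 1 is fully polynomial whenever $\kappa$ is polynomially bounded. Only one objective can be treated in this way.

**Theorem 3.** *Fix a rational $\kappa>1$. Unless P = NP, no polynomial-time algorithm computes a $(2,2)$-cover for all biobjective instances with continuous, piecewise linear, positive FIFO functions in which both objectives have elasticity at most $\kappa$. This holds even if every function has at most two pieces.*

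**Proof.** We reduce from the NP-complete Partition problem [15]. It asks whether positive integers $w_1,\dots,w_k$ with sum $2W$ have a subfamily with sum $W$.

Take $\tau_0=0$ and nodes $s=v_0,\dots,v_k$. Join $v_{i-1}$ to $v_i$ by two arcs with constant costs $(1+w_i,1)$ and $(1,1+w_i)$. Put $H=W+k$. The two costs of any $(s,v_k)$-path are integers with sum $2H$. A *balanced* path, with costs $(H,H)$, exists exactly for yes-instances. Every other $(s,v_k)$-path has a cost of at least $H(1+1/H)$.

Choose $h=O(\log H)$ with $((1+\kappa)/2)^h>H$, and put $H_i=2^iH$. Append to $v_k$ a chain of $h$ arcs. In both objectives, give arc $i=0,\dots,h-1$ the cost function

$$c(x)=\max\{H_i,\ \kappa x-(\kappa-1)H_i\}.$$

This function is positive and non-decreasing. For $x>H_i$ we have $c(x)\ge x$, so its elasticity is at most $\kappa$. For $t\ge0$, the arc propagates $H_i(1+t)$ to

$$H_{i+1}\Big(1+\frac{1+\kappa}2\,t\Big).$$

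Balanced paths therefore reach the last node with costs $(H_h,H_h)$. All other paths reach it with some cost greater than $2H_h$. A $(2,2)$-cover thus contains a balanced path to the last node if and only if the Partition instance is a yes-instance. The construction has polynomial size, and $\log U$ is polynomially bounded. □

## 7. Conclusions

For a fixed number of continuous, piecewise linear, positive FIFO objectives with non-negative intercepts, a one-to-all $(1+\varepsilon)$-cover costs $\tilde O(\varepsilon^{-2(d-1)})$ runs of a Dijkstra-type search. The number of nodes affects this count only through the logarithm of the cost range. One objective may instead have bounded elasticity, and unless P = NP a second one may not. If the first objective is an arbitrary FIFO objective and must be met exactly, a single factor $n$ suffices for every fixed $d$.

We have not determined whether that factor is necessary, or whether Theorem 1 holds with the exponent $d-1$ of $1/\varepsilon$ that appears in (1). The results are asymptotic: we have not optimized the constants or carried out computational experiments.
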